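\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\Q}{\mathsf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bgam}{\boldsymbol\gamma}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Conditions and Rates for the Convergence of Parameter Estimates in Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the $K$ coefficient vectors of a \emph{Mixed Linear Regression (MLR)} model in $\R^d$ by \emph{Mixed Integer Programming (MIP)}. For noiseless data and generic regressors, we determine exactly which cluster sizes guarantee recovery of all coefficient vectors that produce no ties. For $d,K\ge3$, the least number of samples is $(2K-1)d$, whereas the best earlier guarantee of this kind needs about $K^2d/2$. We then prove strong consistency for any number of clusters under martingale difference noise. A weighted MIP converges almost surely whenever the regressors cannot be covered by $K$ slabs. Consistent estimation is possible for every $K$ if and only if no finite number of slabs covers them. Finally, we give matching upper and lower bounds on the rate. If the noise has bounded conditional moments of order $\alpha\ge2$, the optimal rate is $(\log n)^{-\alpha/2}$ for Gaussian regressors and $n^{-\alpha/(2\alpha+a-2)}$ for regressors with tail exponent $a>2$.
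\end{abstract}

\section{Introduction}

In \emph{Mixed Linear Regression (MLR)}, each sample comes from one of $K$ linear models, and the label of that model is hidden. The same problem arises in the identification of switched systems. Wang and Paschalidis \cite{WP} proved that a regularized MIP eventually returns the true coefficients from noiseless data, provided that each cluster has a positive fraction of the samples and that all large subsets of a cluster have full rank. Under martingale difference noise they proved strong consistency only for $K=1$, and they showed that their MIP can fail for $K=2$. We ask how much data exact recovery needs, and when consistency survives such noise for $K\ge2$.

For noiseless data, the known sufficient conditions need at least $\binom{d+K}{d}-1$ samples \cite{Vidal} or $dK^2$ samples \cite{Bako11,Bako20}; see the comparison in \cite{Mu}. The weakest one we know is due to Mu, Chen, Cheng and Bai \cite{Mu}. For regressors in general position and no ties, it asks for $s(d-1)+1$ samples in the $s$th smallest cluster, hence for $((d-1)K^2+(d+1)K)/2$ in total. They leave its necessity open and expect it to be rather tight.

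For noisy data, consistency results rely on more than a martingale property. Hennig \cite{Hennig} proves identifiability under Gaussian noise when $K$ hyperplanes do not cover the regressors. Liu, Liu and Guo \cite{LLG} prove almost sure convergence without persistent excitation for two symmetric, unbalanced clusters and conditionally Gaussian noise. The recent polynomial-time algorithm of \cite{Poly} uses Gaussian regressors and a common noise level. The identifiability results of \cite{HY,KL} allow an unknown noise law but assume independence from the regressors, or from one of them. Kitamura and Laage \cite{KL} note that a zero conditional mean alone does not identify the model. Bako \cite{Bako20} bounds the error under arbitrary noise, but the bound does not tend to zero under persistent noise.

In this paper we establish three results.
\begin{enumerate}
\item For noiseless data and generic regressors, we give a necessary and sufficient condition on the cluster sizes (Thm.~\ref{thm:exact}). It reduces the sample count from quadratic to linear in $K$. Under an $\ell_0$ constraint of size $r\le d/2$, the threshold is $2r$ samples per cluster, the same as with known labels.
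\item Under the weakest noise assumption of \cite{WP}, and with each label having conditional probability bounded away from zero, we prove strong consistency for every $K$ (Thm.~\ref{thm:cons}). We characterize the fixed designs for which this is possible (Cor.~\ref{cor:iff}).
\item We bound the convergence rate from above and below, allowing regressors generated by feedback (Thms.~\ref{thm:rate} and \ref{thm:lower}). The bounds match for broad classes of i.i.d.\ regressors (Cor.~\ref{cor:rates}).
\end{enumerate}
The noisy results exploit samples with large regressors. This idea is known in econometrics as identification at infinity \cite{Chamberlain,AS}, and \cite{KL} mentions it as a possibility for mixtures. Our contribution is the condition on the design and the optimal rates. The noiseless proof combines a dimension count of the type used in phase retrieval \cite{BCE} with the parallel redrawings of rigidity theory \cite{Whiteley}.

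Sec.~\ref{sec:form} contains the model and preliminary lemmata, and Sec.~\ref{sec:main} the theorems and proofs. Sec.~\ref{sec:num} compares sample counts, and Sec.~\ref{sec:con} concludes.

\textbf{Notation:} Vectors are bold, prime is transpose, and $[n]=\{1,\dots,n\}$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_0$ counts nonzero entries. The indicator of an event is $1\{\cdot\}$. For two $K$-tuples of vectors, $\dist(\bb,\bbeta)=\min_\pi\max_k\|\bb_{\pi(k)}-\bbeta_k\|$, where $\pi$ ranges over permutations.

\section{Problem Formulation}\label{sec:form}

Let $K,d\ge2$. We observe $(\bx_i,y_i)\in\R^{d+1}$, where
\[
y_i=\bx_i'\bbeta_{z_i}+\epsilon_i
\]
and the labels $z_i\in[K]$ are hidden. Put $\Omega_k=\{i:z_i=k\}$. Given weights $\omega_i\ge0$, consider
\begin{equation}\label{eq:MIP}
\begin{aligned}
\min_{\bb_k,\,c_{ki}}\ &\sum_{i\in[n]}\omega_i\sum_{k\in[K]}c_{ki}\,|y_i-\bx_i'\bb_k|\\
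\text{s.t. }\ &\textstyle\sum_k c_{ki}=1,\qquad c_{ki}\in\{0,1\},\qquad \|\bb_k\|_q\le r_k .
\end{aligned}
\end{equation}
Here $q\in\{0,1,2\}$, and $r_k=\infty$ means no regularization. With unit weights and a big-$M$ linearization, this is the MIP of \cite{WP} with absolute loss. Optimal solutions are chosen measurably. We use the following assumptions.

\begin{itemize}
\item[(A1)] $\|\bbeta_k\|_q\le r_k$ for all $k$, and $\Delta:=\min_{k\ne h}\|\bbeta_k-\bbeta_h\|>0$.
\item[(A2)] $\{\epsilon_i,\F_i\}$ is a martingale difference sequence, $\bx_i$ and $z_i$ are $\F_{i-1}$-measurable, and $\sup_i\E[\epsilon_i^2\mid\F_{i-1}]<\infty$ a.s.
\item[(A3)] (A2) holds, and $\E[|\epsilon_i|^\alpha\mid\F_{i-1}]\le\sigma^\alpha$ for constants $\alpha\ge2$ and $\sigma>0$.
\item[(A4)] $\P(z_i=k\mid\bx_1,\dots,\bx_i,z_1,\dots,z_{i-1})\ge\pi_0>0$ for all $i,k$.
\end{itemize}
The noise law may depend on the regressor, the label and the past. Assumption (A4) is used only for noisy data. It replaces the assumption of \cite{WP} that each cluster has a positive fraction of the samples, which would allow one cluster to receive all the large regressors.

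\begin{lemma}[Rado \cite{Rado}]\label{lem:rado}
Let $U_1,\dots,U_s$ be subsets of a finite-dimensional vector space. Suppose $\dim\operatorname{span}\bigcup_{k\in B}U_k\ge\sum_{k\in B}n_k$ for every $B\subset[s]$. Then one can choose $n_k$ vectors from each $U_k$ so that all the chosen vectors are linearly independent.
\end{lemma}

\begin{lemma}\label{lem:dim}
Let $A_1,\dots,A_m:V\to\R^d$ be linear maps, with $m\ge\dim V\ge1$. For almost every $(\bx_1,\dots,\bx_m)$, no $\bp\in V$ satisfies $A_i\bp\ne0$ and $\bx_i'A_i\bp=0$ for all $i$.
\end{lemma}
\begin{proof}
The tuples $(\bp,\bx_1,\dots,\bx_m)$ satisfying these conditions and $\|\bp\|=1$ form a smooth manifold of dimension $\dim V-1+m(d-1)<md$. Its projection to $\R^{md}$ is null.
\end{proof}

The next bound is a weighted variant of those in \cite{Bako20}.

\begin{lemma}\label{lem:pert}
Assume (A1), and let
\[
\Lambda=\min_k\ \min_{\|\bv_1\|=\dots=\|\bv_K\|=1}\ \sum_{i\in\Omega_k\cap[n]}\omega_i\min_j|\bx_i'\bv_j| .
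\]
If $\Lambda>0$ and $\eta:=2\sum_i\omega_i|\epsilon_i|/\Lambda<\Delta/2$, then every optimal solution $\bb$ of \eqref{eq:MIP} satisfies $\dist(\bb,\bbeta)\le\eta$.
\end{lemma}
\begin{proof}
The optimal value is at most $\sum_i\omega_i|\epsilon_i|$. Hence, for each $k$,
\[
\Lambda\min_j\|\bbeta_k-\bb_j\|
\le\sum_{i\in\Omega_k\cap[n]}\omega_i\Big(\min_j|y_i-\bx_i'\bb_j|+|\epsilon_i|\Big)
\le2\sum_i\omega_i|\epsilon_i| .
\]
So each $\bbeta_k$ is within $\eta$ of some $\bb_j$. Since $\eta<\Delta/2$, different $k$ give different $j$.
\end{proof}

We also use Chebyshev's inequality for martingales. If $V_i$ are adapted random vectors and $\sum_i\E[\|V_i\|^2\mid\F_{i-1}]\le v$ a.s.\ for a constant $v$, then
\begin{equation}\label{eq:cheb}
\P\Big(\Big\|\sum_i\big(V_i-\E[V_i\mid\F_{i-1}]\big)\Big\|>\lambda\Big)\le v/\lambda^2 .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Noiseless case}

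Here $\epsilon_i=0$ and $\omega_i=1$. Call $\bbeta$ \emph{tie-free} if it satisfies (A1) and $\bx_i'(\bbeta_{z_i}-\bbeta_h)\ne0$ for all $i\in[n]$ and $h\ne z_i$. This is necessary for recovering the labels, and ties are excluded for that purpose in \cite{WP,Mu} too. Call \eqref{eq:MIP} \emph{exact} if every optimal solution gives the true coefficients and labels, up to a permutation.

\begin{theorem}\label{thm:exact}
For all $(\bx_1,\dots,\bx_n)$ outside a Lebesgue null set, the following holds for every labeling. Number the clusters so that their sizes are $n_1\le\dots\le n_K$.
\begin{enumerate}
\item[(i)] Without regularization, \eqref{eq:MIP} is exact for every tie-free $\bbeta$ if and only if, for each $s\in[K]$,
\begin{equation}\label{eq:count}
n_s\ge s(d-1)+1\qquad\text{or}\qquad n_1+\dots+n_s\ge(2s-1)d .
\end{equation}
The condition remains sufficient under any regularization.
\item[(ii)] Under the constraints $\|\bb_k\|_0\le r$, with an integer $1\le r\le d/2$, \eqref{eq:MIP} is exact for every tie-free $\bbeta$ if and only if $n_1\ge2r$.
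\end{enumerate}
\end{theorem}

\begin{proof}
There are finitely many labelings, assignments and supports, so we may discard a null set for each. We may also assume that all entries of the $\bx_i$ are nonzero and that any $d$ regressors are independent.

\emph{Sufficiency.} An optimal solution has zero loss. Let $S$ be the set of $k$ for which $\bbeta_k$ is not among its vectors, and suppose $s=|S|\ge1$. The solution contains the other $K-s$ true vectors. Call its remaining vectors $\bgam_1,\dots,\bgam_s$. As there are no ties, each sample $i$ with $z_i\in S$ has an index $j(i)$ with
\begin{equation}\label{eq:edge}
\bx_i'(\bbeta_{z_i}-\bgam_{j(i)})=0,\qquad \bbeta_{z_i}\ne\bgam_{j(i)} .
\end{equation}
At most $d-1$ samples share a pair $(z_i,j(i))$, so $n_s\le\max_{k\in S}n_k\le s(d-1)$.

The relations \eqref{eq:edge} survive a common translation of the $2s$ vectors, so we may take $\bgam_1=0$ in them. Lemma~\ref{lem:dim} with $\dim V=(2s-1)d$ gives
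\[
n_1+\dots+n_s\le\sum_{k\in S}n_k<(2s-1)d .
\]
Thus \eqref{eq:count} fails at $s$. In case (ii), take instead for $V$ a product of $2s$ coordinate subspaces of dimension $r$. This gives $sn_1<2sr$.

Under the stated conditions, therefore, $S=\emptyset$ and the coefficients are recovered. The absence of ties then forces the true labels.

\emph{Necessity in (ii).} If $n_1<2r$, some $\bv\ne0$ supported on $2r$ coordinates is orthogonal to all regressors of cluster 1. Write $\bv=\bbeta_1-\bgam_1$ with both vectors $r$-sparse. Let $\bbeta_2,\dots,\bbeta_K$ be generic multiples of the first coordinate vector. Then $\bbeta$ is tie-free, and replacing $\bbeta_1$ by $\bgam_1$ keeps the loss zero.

\emph{Necessity in (i).} If $n_1<d$, take any tie-free $\bbeta$ and move $\bbeta_1$ orthogonally to the regressors of cluster 1. So assume that $n_1\ge d$ and that \eqref{eq:count} fails at some $s$, necessarily $s\ge2$. For $k\in[s]$ and nonempty $B\subset[s]$,
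\begin{equation}\label{eq:demand}
n_k\le s(d-1),\qquad
\sum_{k\in B}n_k\le(2s-1)d-1-(s-|B|)d=(s+|B|-1)d-1 .
\end{equation}
We first construct one design with two solutions, and then pass to almost all designs.

\emph{Step 1: a rank computation.} Fix $\bp^0=(\bbeta^0_1,\dots,\bbeta^0_s,\bgam^0_1,\dots,\bgam^0_s)$ with algebraically independent coordinates. For $k\in[s]$, let $U_k$ consist of the following linear forms in $\bp=(\bb_1,\dots,\bb_s,\bc_1,\dots,\bc_s)$:
\[
\bp\mapsto\bx'(\bb_k-\bc_j),\qquad j\in[s],\quad \bx\perp\bbeta^0_k-\bgam^0_j .
\]
Let $\rho(B)$ be the rank of $\bigcup_{k\in B}U_k$. If $|B|=1$, the coefficients of the $\bc_j$ show that $\rho(B)=s(d-1)$.

Suppose $|B|\ge2$ and $d\ge3$. A point of the common kernel satisfies $\bb_k-\bc_j=\lambda_{kj}(\bbeta_k^0-\bgam_j^0)$ for all $k\in B$ and $j\in[s]$. For $k\ne h$ in $B$ and $j\ne l$, it follows that
\[
\lambda_{kj}(\bbeta_k^0-\bgam_j^0)-\lambda_{hj}(\bbeta_h^0-\bgam_j^0)
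+\lambda_{hl}(\bbeta_h^0-\bgam_l^0)-\lambda_{kl}(\bbeta_k^0-\bgam_l^0)=0 .
\]
The four points are affinely independent, so the four multipliers are equal. Hence all the $\lambda_{kj}$ coincide. On the $s+|B|$ vectors involved, the kernel thus consists of the translates of multiples of $\bp^0$. It has dimension $d+1$, so $\rho(B)=(s+|B|-1)d-1$.

Suppose $d=2$. If $|B|=2$, the coefficients of the $\bc_j$ give $\rho(B)=2s$. If $|B|\ge3$, rotate all variables by a right angle. The forms become multiples of the rows of the rigidity matrix of the complete bipartite graph with parts of sizes $|B|$ and $s$. When both parts have at least three vertices, this matrix has rank $2(s+|B|)-3$ at generic points of the plane \cite{BR}.

In all cases, \eqref{eq:demand} gives $\rho(B)\ge\sum_{k\in B}n_k$.

\emph{Step 2: one design.} Let $I=\{i:z_i\le s\}$. By Lemma~\ref{lem:rado}, there are indices $j(i)$ and vectors $\bx_i^0\perp\bbeta^0_{z_i}-\bgam^0_{j(i)}$ such that the forms
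\[
\ell_i(\bp)=\bx_i'(\bb_{z_i}-\bc_{j(i)}),\qquad i\in I,
\]
are independent when $\bx_i=\bx_i^0$. For $h\in[s]\setminus\{z_i\}$, the vector $\bbeta^0_{z_i}-\bbeta^0_h$ is not parallel to $\bbeta^0_{z_i}-\bgam^0_{j(i)}$. After a small move of each $\bx_i^0$ within its hyperplane, we therefore also have $(\bx_i^0)'(\bbeta^0_{z_i}-\bbeta^0_h)\ne0$.

\emph{Step 3: almost all designs.} Let $\phi$ be one of the forms $\bx_i'(\bb_{z_i}-\bb_h)$, with $i\in I$ and $h\in[s]\setminus\{z_i\}$, or the first coordinate of one of the vectors $\bb_1-\bc_j$. For the design $(\bx_i^0)$, all $\ell_i$ vanish at $\bp^0$ and $\phi$ does not. So $\phi$ and the $\ell_i$ are jointly independent. A maximal minor of their coefficient matrix is then a nonzero polynomial in the design, and they are independent for almost every design.

For such a design, $\bigcap_i\ker\ell_i$ lies in none of the finitely many $\ker\phi$. It therefore contains a point $(\bbeta_1,\dots,\bbeta_s,\bgam_1,\dots,\bgam_s)$ at which no $\phi$ vanishes. Choose $\bbeta_{s+1},\dots,\bbeta_K$ generically. Then $\bbeta$ is tie-free, while $(\bgam_1,\dots,\bgam_s,\bbeta_{s+1},\dots,\bbeta_K)$ has zero loss and does not contain $\bbeta_1$.
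\end{proof}

\begin{corollary}\label{cor:count}
For generic regressors and tie-free coefficients, $2d$ samples per cluster suffice for every $K$. If $d,K\ge3$, the least $n$ for which \eqref{eq:count} can hold is $(2K-1)d$.
\end{corollary}
\begin{proof}
The sizes $(d,2d,\dots,2d)$, and all larger ones, satisfy \eqref{eq:count}. Conversely, \eqref{eq:count} gives in turn $n_1\ge d$, $n_1+n_2\ge3d-1$, and $n_1+n_2+n_3\ge\min(5d,6d-3)=5d$. For $s\ge4$ we have $s(d-1)+1\ge2d$, and induction gives $n_1+\dots+n_s\ge(2s-1)d$.
\end{proof}

\begin{remark}
(i) The condition of \cite{Mu} is the first alternative in \eqref{eq:count} for every $s$. It needs only general position, while our exceptional set can be larger. In both results, coefficients and labels may depend on the regressors.

(ii) Only zero-loss solutions matter, so Thm.~\ref{thm:exact} also covers the other loss exponents of \cite{WP}.

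(iii) If ties are allowed, recovering the coefficients needs $K(d-1)+1$ samples in every cluster. Indeed, a smaller cluster splits into $K$ groups orthogonal to distinct nonzero vectors $\bv_1,\dots,\bv_K$. Data generated by $(0,\bv_2,\dots,\bv_K)$ are then also fitted by $(\bv_1,\dots,\bv_K)$.
\end{remark}

\subsection{Noisy case with multiple clusters}

We begin with a deterministic sequence of regressors. A \emph{slab} is a set $\{\bx:|\bv'\bx|\le1\}$ with $\bv\ne0$, so its width is arbitrary but finite. Let $\nu\in\{1,2,\dots,\infty\}$ be the least number of slabs whose union contains all the $\bx_i$.

\begin{lemma}\label{lem:slab}
If $\nu>K$, there is $c>0$ with the following property. For every $R>0$ there are arbitrarily large finite index sets $T$ such that, for all unit vectors $\bv_1,\dots,\bv_K$,
\[
\big|\{i\in T:\min_j|\bv_j'\bx_i|>R\}\big|\ge c|T| .
\]
\end{lemma}

\begin{proof}
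For an infinite index set $J$, define the subspace $B(J)=\{\bv:\sup_{i\in J}|\bv'\bx_i|<\infty\}$. Call $J$ \emph{regular} if $|\bv'\bx_i|\to\infty$ along $J$ for every $\bv\notin B(J)$. Every infinite set has a regular subset: take an infinite subset that maximizes $\dim B$.

For unit vectors $\bv_1,\dots,\bv_K$, the sequence $\min_j|\bv_j'\bx_i|$ is unbounded because $\nu>K$. So there is a regular $J$ with no $\bv_j$ in $B(J)$. This is an open condition on the tuple. By compactness, there are regular sets $J_1,\dots,J_p$ and $\delta>0$ such that every tuple has an index $l$ for which all $\bv_j$ are at distance at least $\delta$ from $B(J_l)$.

Fix $l$. Let $\Pi$ be the orthogonal projection onto $W=B(J_l)^\perp$, and let $e=\dim W\ge1$. On $J_l$ we have $\|\bx_i-\Pi\bx_i\|\le C_l$ for some $C_l$. Put $\rho=(R+C_l+1)/\delta$. Call an $e$-element subset of $J_l$ \emph{good} if, for each unit $\bv\in W$, one of its elements has $|\bv'\bx_i|\ge\rho$.

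Every infinite subset of $J_l$ contains a good set. Indeed, by regularity and compactness it contains a finite set $F$ with $\max_{i\in F}|\bv'\bx_i|>e\rho$ for all unit $\bv\in W$. Choose $e$ elements of $F$ whose projections $\Pi\bx_i$ have the largest absolute determinant. By Cramer's rule, every $\Pi\bx_i$ with $i\in F$ is a combination of these with coefficients in $[-1,1]$. So the chosen set is good.

By the infinite Ramsey theorem, $J_l$ has an infinite subset $J_l'$ whose $e$-element subsets are all good or all not good. We have just excluded the second case. Consequently, for a unit $\bv$ with $\|\Pi\bv\|\ge\delta$, all but at most $e-1$ indices in $J_l'$ satisfy
\[
|\bv'\bx_i|\ge|(\Pi\bv)'\bx_i|-C_l\ge\delta\rho-C_l>R .
\]
Take any $M\ge2Kd$, choose $M$ elements of each $J_l'$, and let $T$ be their union. For every tuple, at least $M-Kd\ge|T|/(2p)$ indices have the required property. The number $p$ does not depend on $R$ or $M$.
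\end{proof}

Call a finite index set $T$ an \emph{$m$-block} if $|T|\ge m^2$ and, for all unit $\bv_1,\dots,\bv_K$, the set
\begin{equation}\label{eq:witness}
U=\{i\in T:\min_j|\bv_j'\bx_i|>m^3\}
\end{equation}
has at least $|T|/m$ elements. List the finite index sets in increasing order of their largest element, and let $T_m$ be the first $m$-block, if there is one. At time $n$, let $m(n)$ be the largest $m$ with $T_m\subset[n]$. Let $\bbeta^n$ solve \eqref{eq:MIP} with $\omega_i=1\{i\in T_{m(n)}\}$; it is arbitrary until a block exists. This estimator uses only the first $n$ samples and needs no knowledge of the noise or of $\pi_0$.

\begin{theorem}\label{thm:cons}
Suppose that (A1), (A2) and (A4) hold, and that the regressors are deterministic with $\nu>K$. Then $\dist(\bbeta^n,\bbeta)\to0$ a.s.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slab}, $T_m$ exists for all large $m$, so $m(n)\to\infty$.

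For $T=T_m$, the set \eqref{eq:witness} is determined by the signs of $2|T_m|$ affine functions on $\R^d$ at each of the $\bv_j$. So there are $O(|T_m|^{Kd})$ such sets. Each is deterministic and has $|U|\ge|T_m|/m\ge|T_m|^{1/2}$. By (A4) and the Azuma--Hoeffding inequality,
\[
\P\big(|U\cap\Omega_k|<\pi_0|U|/2\big)\le\exp\big(-\pi_0^2|T_m|^{1/2}/8\big).
\]
Since $|T_m|\ge m^2$, the union bound over $U$ and $k$ is summable in $m$. Hence, a.s.\ for all large $m$, the quantity in Lemma~\ref{lem:pert} satisfies $\Lambda\ge\pi_0m^2|T_m|/2$.

For an integer $C$, put $\tilde\epsilon_i=\epsilon_i1\{\E[\epsilon_i^2\mid\F_{i-1}]\le C\}$. Then $\E\tilde\epsilon_i^2\le C$, so
\[
\P\Big(\sum_{i\in T_m}|\tilde\epsilon_i|>m|T_m|\Big)\le C/m^2 .
\]
Almost surely, some $C$ gives $\tilde\epsilon_i=\epsilon_i$ for all $i$. By the Borel--Cantelli lemma, $\sum_{i\in T_m}|\epsilon_i|\le m|T_m|$ for all large $m$, a.s. Lemma~\ref{lem:pert} now gives $\dist(\bbeta^n,\bbeta)\le4/(\pi_0m(n))$ for all large $n$.
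\end{proof}

We turn to rates, and now allow $\bx_i$ to depend on the past. For a target accuracy $t\in(0,1]$, define
\begin{equation}\label{eq:w}
w_t(\bx)=\min(1,t^2\|\bx\|^2)\,1\{t\|\bx\|^\alpha>1\}.
\end{equation}
Fix $N=K(d-1)+1$ unit vectors, any $d$ of which are independent. By continuity, there are disjoint spherical caps $\mathcal C_1,\dots,\mathcal C_N$ around them and $\kappa\in(0,1]$ such that each band $\{\bu:|\bu'\bv|<\kappa\}$ with $\|\bv\|=1$ meets at most $d-1$ caps. Thus any $K$ bands miss some cap entirely.

Write $\bu_i=\bx_i/\|\bx_i\|$ and $\tilde y_i=y_i/\|\bx_i\|$, discarding samples with $\bx_i=0$. Given $L\ge1$, the estimator runs in two consecutive phases. Sample $i$ receives weight $w_i=w_t(\bx_i)$ if $\bu_i$ lies in a cap whose total weight in the current phase is still below $L$. Otherwise $w_i=0$. A phase ends when every cap has reached weight $L$. (Stopping at a fixed information level is a classical device; see \cite{LS}.)

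\emph{Phase 1.} Solve \eqref{eq:MIP} with $\omega_i=w_i/\|\bx_i\|$. Call the solution $\bgam$, and put $g=\kappa\min_{k\ne h}\|\bgam_k-\bgam_h\|$.

\emph{Phase 2.} For the samples of this phase, let
\begin{align*}
s_{ki}&=1\{|\bu_i'(\bgam_k-\bgam_h)|\ge\kappa\|\bgam_k-\bgam_h\|\text{ for all }h\ne k\},\\
a_{ki}&=s_{ki}\,1\{|\tilde y_i-\bu_i'\bgam_k|\le g/2\}.
\end{align*}
Output a minimizer $\hat\bbeta_k$ of $\sum_iw_ia_{ki}(\tilde y_i-\bu_i'\bb)^2$ over $\bb\in\R^d$.

\begin{theorem}\label{thm:rate}
Suppose that (A1), (A3) and (A4) hold. There are $C,t_0>0$, depending only on $K,d,\kappa,\pi_0,\alpha,\sigma,\Delta$, such that for all $t\le t_0$ and $L\ge1$,
\[
\P\big(\text{both phases end and }\dist(\hat\bbeta,\bbeta)>Ct\big)\le C/L .
\]
\end{theorem}

\begin{proof}
Implied constants depend only on the listed quantities. The weight $w_i$ and the phase of sample $i$ are functions of $\bx_1,\dots,\bx_i$. Each phase has total weight at most $2NL$. Put $\xi_i=\epsilon_i/\|\bx_i\|$. When $w_i>0$, \eqref{eq:w} gives
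\begin{equation}\label{eq:mom}
\E[|\xi_i|^\alpha\mid\F_{i-1}]\le\sigma^\alpha t,\qquad
w_i\,\E[\xi_i^2\mid\F_{i-1}]\le\sigma^2t^2 .
\end{equation}

\emph{Step 1: two likely events.} For each cap and phase, apply \eqref{eq:cheb} to $w_i1\{z_i=k\}$, using the filtration in (A4). Outside an event of probability $O(1/L)$, each cluster has weight at least $\pi_0L/2$ in each cap of each completed phase. Since $K$ bands miss a cap, each completed phase then satisfies
\begin{equation}\label{eq:spread}
\sum_{i\in\Omega_k}w_i1\{\min_j|\bu_i'\bv_j|\ge\kappa\}\ge\pi_0L/2
\end{equation}
for all $k$ and all unit $\bv_1,\dots,\bv_K$.

Let $\theta=\kappa^3\pi_0\Delta/32$, and choose $t_0\le1$ with $2N\sigma t_0^{1/\alpha}\le\theta/2$. By \eqref{eq:mom}, the conditional means of the $w_i|\xi_i|$ sum to at most $\theta L/2$ in a phase. Their conditional second moments sum to $O(L)$. By \eqref{eq:cheb}, outside an event of probability $O(1/L)$, each phase satisfies
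\begin{equation}\label{eq:small}
\sum_iw_i|\xi_i|\le\theta L .
\end{equation}

\emph{Step 2: the MIP estimate.} Suppose Phase 1 ends and satisfies \eqref{eq:spread} and \eqref{eq:small}. Lemma~\ref{lem:pert} applies with $\Lambda\ge\kappa\pi_0L/2$. After relabeling, $\|\bgam_k-\bbeta_k\|\le\kappa^2\Delta/8$ for all $k$. Hence
\begin{equation}\label{eq:pilot}
g\ge\kappa\Delta/2,\qquad\|\bgam_k-\bbeta_k\|\le g/4 .
\end{equation}
This event and $\bgam$ are determined at the end of Phase 1. We condition on the history up to that stopping time. All remaining sums run over Phase 2.

\emph{Step 3: bias and variance.} Fix $k$. If $|\xi_i|<g/4$, then \eqref{eq:pilot} gives $a_{ki}=s_{ki}1\{z_i=k\}$. Indeed, $|\tilde y_i-\bu_i'\bgam_k|$ is below $g/2$ when $z_i=k$, and above $g/2$ when $z_i\ne k$ and $s_{ki}=1$.

Let $e_i=a_{ki}(\tilde y_i-\bu_i'\bbeta_k)$. Always $|e_i|\le3g/4$, so
\[
|e_i|\le3|\xi_i|,\qquad
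\big|e_i-s_{ki}1\{z_i=k\}\xi_i\big|\le4|\xi_i|\,1\{|\xi_i|\ge g/4\}.
\]
The variable $s_{ki}1\{z_i=k\}\xi_i$ has conditional mean zero. For $w_i>0$, \eqref{eq:mom} therefore gives
\[
|\E[e_i\mid\F_{i-1}]|\le4(4/g)^{\alpha-1}\sigma^\alpha t=O(t).
\]
It also gives $\sum_iw_i^2\E[e_i^2\mid\F_{i-1}]=O(Lt^2)$. By \eqref{eq:cheb} with $\lambda=Lt$, we have $\|\sum_iw_i\bu_ie_i\|=O(Lt)$ outside an event of probability $O(1/L)$.

\emph{Step 4: the normal equations.} Let $\mathbf G=\sum_iw_ia_{ki}\bu_i\bu_i'$, and let $\bv$ be a unit vector. Apply \eqref{eq:spread} to $\bv$ and the $K-1$ directions of the vectors $\bgam_k-\bgam_h$. Since $a_{ki}\ge s_{ki}1\{z_i=k\}-4|\xi_i|/g$, we get
\[
\bv'\mathbf G\bv\ge\kappa^2\pi_0L/2-4\theta L/g\ge\kappa^2\pi_0L/4 .
\]
Thus $\|\hat\bbeta_k-\bbeta_k\|=\|\mathbf G^{-1}\sum_iw_i\bu_ie_i\|=O(t)$. A union bound over $k$ completes the proof.
\end{proof}

\subsection{Counterexamples and optimality for the noisy case}

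The next two theorems apply to all estimators. No regularization constraint is imposed in this subsection.

\begin{theorem}\label{thm:nonid}
Let the regressors be deterministic, with $\nu<\infty$.
\begin{enumerate}
\item[(i)] If $K\ge4\nu+1$, there are two models that satisfy (A1), (A2) and (A4), have bounded noise and different sets of coefficient vectors, and give the same law to the whole data sequence.
\item[(ii)] If $K\ge2^{2\nu-1}$, there are two such models with i.i.d.\ uniform labels.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale the normals of the slabs so that $\|\bv_j\|=5^j$. Each $i$ has an index $j=j(i)$ such that $\sup_i|\bv_{j(i)}'\bx_i|<\infty$. We generate the samples independently. In each model, $\F_{i-1}$ is generated by the labels up to time $i$ and the noise up to time $i-1$.

(i) Choose a set $G$ of $K+1$ points containing $4\nu+2$ distinct points of the form $\bb_e$ and $\bb_e\pm\bv_l$, for $e\in\{0,1\}$ and $l\in[\nu]$. Draw $\bg$ uniformly from $G$. If $\bg\in\{\bb_0,\bb_1\}$, put $\bg^*=\bg\pm\bv_j$ with a fair random sign. Otherwise put $\bg^*=\bg$. Output $y_i=\bx_i'\bg^*$.

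For either $e$, these data follow the model with coefficient set $G\setminus\{\bb_{1-e}\}$. When $\bg=\bb_e$, declare the label to be $\bb_e$ and the noise to be $\pm\bx_i'\bv_j$. Otherwise declare the label to be $\bg^*$ and the noise to be zero. The noise is bounded and centered given the label, and each label has probability at least $1/(K+1)$.

(ii) The points $\sum_la_l\bv_l$ with $a\in\{\pm1,\pm2\}^\nu$ are distinct, because $5^l>4\sum_{1\le h<l}5^h$. Split them into two sets of size $2^{2\nu-1}$ by the parity of $|\{l:|a_l|=2\}|$. Each model draws its label $a$ uniformly from one of these sets. It then draws $A\in\{\pm2\}$ with mean $a_j$, and uses the noise $(A-a_j)\bx_i'\bv_j$. Thus
\[
y_i=A\,\bx_i'\bv_j+\sum_{l\ne j}a_l\bx_i'\bv_l .
\]
In both models, $(a_l)_{l\ne j}$ is uniform, and given it the sign of $a_j$ is fair. So $A$ is uniform and independent of $(a_l)_{l\ne j}$, and the two laws agree. For larger $K$, add the same noiseless components to both models.
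\end{proof}

Thms.~\ref{thm:cons} and \ref{thm:nonid} together give the following characterization.

\begin{corollary}\label{cor:iff}
A deterministic sequence of regressors admits, for every $K$, an estimator that is strongly consistent in all models satisfying (A1), (A2) and (A4) if and only if it is not contained in a finite union of slabs.
\end{corollary}

\begin{remark}
(i) Bounded regressors, and regressors with an intercept, have $\nu=1$. By Thm.~\ref{thm:nonid}(ii), no estimator is then consistent in all these models, for any $K\ge2$. This includes the constant design of the counterexample in \cite{WP}.

(ii) In Thm.~\ref{thm:cons}, $\nu>K$ cannot be weakened to $\nu\ge K$. This follows from a classical example on projections \cite{Renyi}. Take a regular $2K$-gon centered at the origin of $\R^2$. Let the regressors lie on its $K$ axes through edge midpoints and be unbounded on each, so that $\nu=K$. Reflection in such an axis swaps the two sets of alternate vertices. With uniform labels and no noise, the two sets give the same law.
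\end{remark}

Next, let each $\bx_i$ be drawn by a fixed, possibly randomized, rule from the earlier data. Put $W_n=\sum_{i\le n}w_t(\bx_i)$.

\begin{theorem}\label{thm:lower}
Fix $\bbeta$ with $\Delta>0$, and fix $\alpha\ge2$ and $\sigma>0$. There is $c=c(\Delta,\alpha,\sigma)>0$ such that the following holds for every $t\in(0,1]$. There are two models $\P$ and $\Q$, with i.i.d.\ uniform labels and satisfying (A3), such that every estimator based on $n$ samples obeys
\[
\P\big(\dist(\hat\bbeta,\bbeta)\ge ct/2\big)+\Q\big(\dist(\hat\bbeta,\bgam)\ge ct/2\big)\ge\tfrac34-\P(W_n\ge1).
\]
Here $\P$ has coefficients $\bbeta$ and i.i.d.\ Gaussian noise, and $\Q$ has coefficients $\bgam$ separated by at least $\Delta/2$.
\end{theorem}

\begin{proof}
Choose $\tau$ so that $N(0,\tau^2)$ has $L^\alpha$ norm $\sigma/2$, and use this noise in $\P$. Put
\[
c=\min\{\Delta/4,\ \tau/2,\ (\sigma/2)^\alpha\Delta^{1-\alpha}\},\qquad h=ct/\Delta .
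\]
Number the clusters so that $\|\bbeta_1-\bbeta_2\|=\Delta$. Let
\[
\bgam_1=(1-h)\bbeta_1+h\bbeta_2,\qquad\bgam_2=h\bbeta_1+(1-h)\bbeta_2,
\]
and $\bgam_k=\bbeta_k$ for $k\ge3$. Then $\dist(\bbeta,\bgam)=ct$, and $\bgam$ has separation at least $\Delta/2$.

Under $\Q$, the noise is $N(0,\tau^2)$ unless $t\|\bx_i\|^\alpha\le1$ and $z_i\in\{1,2\}$. In that case, let $z_i^*=z_i$ with probability $1-h$, and $z_i^*=3-z_i$ otherwise. Output $\bx_i'\bbeta_{z_i^*}$ plus an independent $N(0,\tau^2)$ variable. The conditional mean of the output is $\bx_i'\bgam_{z_i}$. The non-Gaussian part of the noise has $\alpha$th moment at most
\[
\big((1-h)h^\alpha+h(1-h)^\alpha\big)\Delta^\alpha\|\bx_i\|^\alpha
\le h\Delta^\alpha\|\bx_i\|^\alpha\le c\Delta^{\alpha-1}\le(\sigma/2)^\alpha .
\]
So (A3) holds by Minkowski's inequality.

Since the labels are uniform, the conditional laws of $y_i$ under $\P$ and $\Q$ are identical when $w_t(\bx_i)=0$. When $0<w_t(\bx_i)<1$, convexity bounds their Kullback--Leibler divergence by
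\[
c^2t^2\|\bx_i\|^2/(2\tau^2)=c^2w_t(\bx_i)/(2\tau^2)\le w_t(\bx_i)/8 .
\]
Let $\Q'$ generate $y_i$ as $\Q$ does while $W_i<1$, and as $\P$ does afterwards. By the chain rule, $\mathrm{KL}(\P\|\Q')\le1/8$ for the observed data. By Pinsker's inequality, their total variation distance is at most $1/4$. Moreover, $\Q'$ and $\Q$ agree on $\{W_n<1\}$. For $\mathcal A=\{\dist(\hat\bbeta,\bbeta)<ct/2\}$, we obtain
\[
\Q(\mathcal A)\ge\Q'(\mathcal A\cap\{W_n<1\})\ge\P(\mathcal A)-\P(W_n\ge1)-\tfrac14 .
\]
On $\mathcal A$ we have $\dist(\hat\bbeta,\bgam)>ct/2$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:rates}
Let the $\bx_i$ be i.i.d., each independent of the earlier data and labels. Over models satisfying (A1), (A3) and (A4), with $\Delta$ bounded away from zero, the following hold.
\begin{enumerate}
\item[(i)] For every spherically symmetric law and small $t$, the sample size needed for accuracy of order $t$ is of order $1/H(t)$, where $H(t)=\E w_t(\bx_1)$. Precisely, error $Ct$ is attained with probability at least $1-C/(nH(t))$. If $nH(t)\le1/4$, every estimator has error at least $ct/2$ with probability at least $1/4$ in some model.
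\item[(ii)] For every nondegenerate Gaussian law, the optimal rate is $(\log n)^{-\alpha/2}$, and it is attained almost surely.
\item[(iii)] If $\bx_1$ has a density of order $\Theta(\|\bx\|^{-d-a})$ at infinity, with $a>2$, the optimal rate in probability is $n^{-\alpha/(2\alpha+a-2)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For any law, $\P(W_n\ge1)\le nH(t)$, so Thm.~\ref{thm:lower} gives the lower bound stated in (i).

For the upper bound, let
\[
H_*(t)=\min_l\E[w_t(\bx_1)1\{\bu_1\in\mathcal C_l\}],\qquad L=\lfloor n/2\rfloor H_*(t)/2,
\]
and suppose $L\ge1$. Since $0\le w_t\le1$, Chebyshev's inequality shows that, with probability $1-O(1/L)$, each cap contains total $w_t$-weight at least $L$ in each half of the sample. Both phases then end by time $n$. By Thm.~\ref{thm:rate}, the error is $O(t)$ with probability $1-O(1/(nH_*(t)))$. The proof of that theorem uses only a lower bound on $\Delta$, so the constants are uniform.

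In (i), $H_*$ is a constant multiple of $H$. In (iii), integration in polar coordinates shows that $H$ and $H_*$ are both $\Theta(t^{2+(a-2)/\alpha})$. In (ii), for small $t$,
\[
\exp(-C_1t^{-2/\alpha})\le H_*(t)\le H(t)\le\exp(-c_1t^{-2/\alpha}).
\]
If $t$ is a small multiple of $(\log n)^{-\alpha/2}$, then $nH(t)\to0$. If it is a large multiple, then $nH_*(t)\ge\sqrt n$ for large $n$. Recomputing the estimate only at $n=2,4,8,\dots$ makes the failure probabilities summable, which gives the almost sure rate.
\end{proof}

\section{Numerical results}\label{sec:num}

The table evaluates the least total number of noiseless samples allowed by each condition. The entries come from the formulas above, and no simulation is involved.

\begin{center}
\begin{tabular}{lrrrr}
\hline
$d=K$ & 3 & 5 & 10 & 20\\
\hline
Bako \cite{Bako11,Bako20} & 27 & 125 & 1000 & 8000\\
Mu et al.\ \cite{Mu} & 15 & 65 & 505 & 4010\\
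Cor.~\ref{cor:count} (optimal for generic regressors) & 15 & 45 & 190 & 780\\
\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{sec:con}

For generic regressors, we replaced the asymptotic recovery theorem of \cite{WP} by an exact finite-sample criterion. We also extended strong consistency to any number of clusters under martingale difference noise. In the noisy problem, slabs take the place of hyperplanes in the excitation condition, and accuracy $t$ comes from regressors of norm at least of order $t^{-1/\alpha}$.

The slab criterion is necessary and sufficient when all $K$ are considered together. For a single $K$, we have not classified all designs with $(K-1)/4<\nu\le K$. Our estimators solve a MIP to optimality, and we make no claim about their running time.

\begin{thebibliography}{99}
\bibitem{WP} T.~Wang and I.~Ch. Paschalidis, ``Convergence of parameter estimates for regularized mixed linear regression models,'' arXiv:1903.09235, 2019.
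\bibitem{Vidal} R.~Vidal, ``Recursive identification of switched ARX systems,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{Bako11} L.~Bako, ``Identification of switched linear systems via sparse optimization,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{Bako20} L.~Bako, ``Analysis of the least sum-of-minimums estimator for switched systems,'' arXiv:2009.04213, 2020.
\bibitem{Mu} B.~Mu, T.~Chen, C.~Cheng, and E.-W. Bai, ``Identification of switched linear systems: Persistence of excitation and numerical algorithms,'' arXiv:2112.02802, 2021.
\bibitem{Hennig} C.~Hennig, ``Identifiability of models for clusterwise linear regression,'' \emph{J. Classification}, vol.~17, 2000.
\bibitem{LLG} Y.~Liu, Z.~Liu, and L.~Guo, ``Learning a class of mixed linear regressions: Global convergence under general data conditions,'' arXiv:2503.18500, 2025.
\bibitem{Poly} ``Learning mixtures of linear regressions in polynomial time,'' arXiv:2612.50967.
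\bibitem{HY} D.~R. Hunter and D.~S. Young, ``Semiparametric mixtures of regressions,'' \emph{J. Nonparametric Statistics}, vol.~24, 2012.
\bibitem{KL} Y.~Kitamura and L.~Laage, ``Nonparametric analysis of finite mixtures,'' arXiv:1811.02727, 2018.
\bibitem{Chamberlain} G.~Chamberlain, ``Asymptotic efficiency in semi-parametric models with censoring,'' \emph{J. Econometrics}, vol.~32, 1986.
\bibitem{AS} D.~W.~K. Andrews and M.~M.~A. Schafgans, ``Semiparametric estimation of the intercept of a sample selection model,'' \emph{Review of Economic Studies}, vol.~65, 1998.
\bibitem{BCE} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Applied and Computational Harmonic Analysis}, vol.~20, 2006.
\bibitem{Whiteley} W.~Whiteley, ``Some matroids from discrete applied geometry,'' \emph{Contemporary Mathematics}, vol.~197, 1996.
\bibitem{Rado} R.~Rado, ``A theorem on independence relations,'' \emph{Quarterly J. Mathematics}, vol.~13, 1942.
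\bibitem{BR} E.~D. Bolker and B.~Roth, ``When is a bipartite graph a rigid framework?'' \emph{Pacific J. Mathematics}, vol.~90, 1980.
\bibitem{LS} T.~L. Lai and D.~Siegmund, ``Fixed accuracy estimation of an autoregressive parameter,'' \emph{Annals of Statistics}, vol.~11, 1983.
\bibitem{Renyi} A.~R\'enyi, ``On projections of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~3, 1952.
\end{thebibliography}

\end{document}
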